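# A Single Energy Inequality for Full and Reduced Order Concurrent Learning Depth Observers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the four ultimate boundedness theorems of Rotithor, Trombetta, Kamalapurkar and Dani for concurrent learning (CL)-based depth observers, two of which need a correction. As in their work, the camera motion, the inverse depth, its estimate and the errors in the recorded data are assumed to be bounded. All four results follow by integrating one scalar inequality, and no external stability theorem is used. The two theorems for a complete history stack are recovered under their original hypotheses, with bounds that are no larger. The two theorems under persistence of excitation (PE) were stated without a gain condition, and their error bounds are false in that form. They are proved here under explicit gain conditions and with explicit constants. An exactly solvable camera motion shows that the threshold on the learning gain cannot be lowered in general.**

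## I. Introduction

The depth of a static point can be recovered from the motion of its image when the camera velocity is known, provided that the camera does not translate only along the line of sight. In [1], a full order observer with local exponential convergence is obtained under a PE condition. A reduced order observer with global exponential convergence is given in [2]. In [3], asymptotic convergence is studied with a quadratic energy under sign constraints on the camera velocities. CL [4] supplements the current measurement with a stack of recorded data, and it is applied to depth estimation in [5] and its journal version [6].

The main result of [5] is that the errors of a full order and a reduced order CL observer are uniformly ultimately bounded (UUB), with a bound proportional to the errors in the recorded data. It is divided into four theorems, each with its own Lyapunov function. For a complete stack, the functions are explicit quadratics. For an incomplete stack under PE, their existence is imported from [1, Prop. 1] and [2, Thm. 2], and these two results carry the difficulty. The phases are then joined by the switched system theorem of [7].

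In this paper, all three imported results are removed. The key observation is that the CL sum always contains the *current* sample. The depth error is therefore damped directly by the signal that appears in the PE condition, even when nothing has been recorded. The decay rate of the plain quadratic energy may be negative at times, but under a gain condition its average is positive, and one integration finishes the proof. A complete stack is the case in which the rate is positive at every instant. The reduced order observer is the case in which one state is absent.

The ingredients are known. The energy is the one used in [3] and [5, App. B], and for a complete stack the calculation below is a streamlined form of the one in [5]. Damping by the current prediction error is the mechanism of composite adaptation [8]. Integration of a sign-indefinite decay rate is classical and is treated systematically in [9]. The contribution is to show that this one calculation covers both observers, both excitation regimes and all stack updates.

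One change of statement is unavoidable. Theorems 1 and 3 of [5] place no condition on the gains, and Section VIII gives a counterexample to their bounds. The missing conditions are supplied in Theorems 1 and 3 below. Theorems 2 and 4 need no additional hypothesis. The whole stability proof is in the Appendix and does not use Section VIII.

## II. Perspective Camera Model

Let $[X\;Y\;Z]^T$ be a static point in the camera frame, with image $s=[x\;y]^T=[X/Z\;\;Y/Z]^T$ and inverse depth $\chi=1/Z$. If the camera has linear velocity $v$ and angular velocity $\omega$, and $u=(v,\omega)$, then

$$
\dot s=f_m(s,\omega)+\Omega^T\chi,\qquad \dot\chi=f_u(s,\chi,u), \tag{1}
$$

where

$$
f_m=\begin{bmatrix}xy&-(1+x^2)&y\\1+y^2&-xy&-x\end{bmatrix}\omega,\qquad
\Omega=[\,xv_Z-v_X\;\;\;yv_Z-v_Y\,],
$$

$$
f_u=v_Z\chi^2+(y\omega_X-x\omega_Y)\chi .
$$

For estimates $\hat s$ and $\hat\chi$, the errors are $\xi=s-\hat s$ and $z=\chi-\hat\chi$.

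**Assumption 1:** The signals $s,v,\omega$ are bounded, and $\chi,\hat\chi$ remain in a compact interval $\mathcal I$.

Factoring a difference of squares gives

$$
f_u(s,\chi,u)-f_u(s,\hat\chi,u)=\ell z,\qquad \ell=(\chi+\hat\chi)v_Z+y\omega_X-x\omega_Y. \tag{2}
$$

By Assumption 1, $|\ell|\le L_g$ for a constant $L_g$, which is the Lipschitz constant of [5].

*Remark 1:* In [5], $\hat\chi$ is kept bounded by a projection that is not displayed in the error equations. Such a projection only pushes the estimate back toward the range of $\chi$. It is represented below by a term $p$ satisfying $zp\le0$. The equations displayed in [5] are the case $p=0$.

**Problem Definition:** An error $e$ is called UUB with ultimate bound $\iota_b$ if, for all $R,\varepsilon>0$, there is a time $T$, independent of $t_0$, such that $\|e(t_0)\|\le R$ implies $\|e(t)\|\le\iota_b+\varepsilon$ for $t\ge t_0+T$. The aim is to find an ultimate bound proportional to the errors in the recorded data. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

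## III. CL-based Full Order Observer

The history stack has $M$ entries, and a subscript $j$ denotes evaluation at the time of the $j$th entry. Entries $1,\dots,M-1$ are recorded samples or empty slots, with $\Omega_j=0$ for an empty slot. Entry $M$ is the current sample, so that $\Omega_M=\Omega$ and $\chi_M=\chi$. The numerical approximation of $\dot s_j$ is written $\dot{\bar s}_j=\dot s_j+d_j$.

**Assumption 2:** There are constants $\bar d,\bar\chi\ge0$ such that every nonempty entry satisfies $\|d_j\|\le\bar d$ and $|\chi_j-\chi|\le\bar\chi$ at all times.

This combines Assumptions 3 and 4 of [5]. The full order observer is

$$
\begin{aligned}
\dot{\hat s}&=f_m(s,\omega)+\Omega^T\hat\chi+H\xi,\\
\dot{\hat\chi}&=f_u(s,\hat\chi,u)+\Gamma\Omega\xi+k\sum_{j=1}^M\Omega_j\big(\dot{\bar s}_j-f_m(s_j,\omega_j)-\Omega_j^T\hat\chi\big)-p,
\end{aligned} \tag{3}
$$

where $k=K_{CL}\Gamma$, the gains $K_{CL}$ and $\Gamma$ are positive, and $H$ is diagonal with smallest entry $h>0$. Subtracting (3) from (1) and using (2) gives

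$$
\dot\xi=-H\xi+\Omega^Tz,\qquad
\dot z=-\Gamma\Omega\xi-(kS-\ell)z-kw+p, \tag{4}
$$

where

$$
S=\sum_{j=1}^M\|\Omega_j\|^2,\qquad
w=\sum_{j=1}^M\Big(\|\Omega_j\|^2(\chi_j-\chi)+\Omega_jd_j\Big).
$$

Let $\bar\sigma>0$ be a uniform upper bound on all $\|\Omega_j\|^2$. Since entry $M$ is the current sample,

$$
S\ge\|\Omega\|^2,\qquad |w|\le D:=(M-1)\bar\sigma\bar\chi+M\bar d\sqrt{\bar\sigma}. \tag{5}
$$

## IV. Stability Analysis for Full Order Observer

Let $e=[\xi^T\;z]^T$ and $m=\min\{1,\sqrt\Gamma\}$. Two sources of excitation are considered.

**Definition 1:** The motion satisfies the PE condition if there are $T_0,\rho>0$ such that

$$
\int_t^{t+T_0}\|\Omega(\tau)\|^2d\tau\ge\rho\qquad\text{for all }t\ge t_0. \tag{6}
$$

**Definition 2:** The stack is complete if $\sum_{j=1}^{M-1}\|\Omega_j\|^2\ge\sigma_1$ for all $t\ge t_0$, for a constant $\sigma_1>0$.

For a fixed stack, $\sigma_1$ can be the sum itself, as in [5]. For a changing stack, it is the lower bound maintained by the update rule (Section VII).

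**Theorem 1.** *Let Assumptions 1–2 and the PE condition (6) hold. The stack may be incomplete or empty. Suppose that*

$$
\min\Big\{K_{CL}\Gamma,\ \frac{h+L_g}{\bar\sigma}\Big\}>\frac{L_gT_0}{\rho}. \tag{7}
$$

*Then, for any $q>L_gT_0/\rho$ that does not exceed this minimum, the system (4) is UUB with*

$$
\iota_b=\frac{\exp(q\rho)}{m\,(q\rho/T_0-L_g)}\,K_{CL}\Gamma D .
$$

*Proof:* See Appendix A.

**Theorem 2.** *Let Assumptions 1–2 hold, let the stack be complete, and let $K_{CL}>L_g/(\sigma_1\Gamma)$. Then, with or without PE, the system (4) is UUB with*

$$
\iota_b=\frac{K_{CL}\Gamma D}{m\sqrt{a\min\{2h,a\}}},\qquad a=K_{CL}\Gamma\sigma_1-L_g .
$$

*Proof:* See Appendix B.

*Remark 2:* The bound in [5, Thm. 1] is $K_{CL}\Gamma D$ times an unspecified constant. Theorem 1 provides such a constant explicitly, and it is independent of $\bar\chi$, $\bar d$ and $M$. For every $K_{CL}>0$, condition (7) holds once $h$ and $\Gamma$ are large enough. No bound on $\dot\Omega$ is required.

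*Remark 3:* The constants in [5, Thm. 2] are $c_3=\min\{\frac12,\frac1{2\Gamma}\}$, $c_4=\max\{\frac12,\frac1{2\Gamma}\}$, $k_3=a/\Gamma$ and $\alpha_1=\min\{h,k_3/2\}$. Since $m^2=2\Gamma c_3$ and $\min\{2h,a\}\ge\alpha_1/c_4$, the bound in Theorem 2 satisfies

$$
\iota_b\le\sqrt{\frac{c_4}{c_3}}\,\frac{K_{CL}D}{\sqrt{2k_3\alpha_1}} .
$$

The right side is the bound stated in [5].

*Remark 4:* Ultimate boundedness alone holds for all positive gains. Assumption 1 gives $|z|\le|\mathcal I|$, where $|\mathcal I|$ is the length of $\mathcal I$. The first equation of (4) then gives

$$
\|\xi(t)\|\le\exp(-h(t-t_0))\|\xi(t_0)\|+\sqrt{\bar\sigma}\,|\mathcal I|/h .
$$

The gain conditions are needed only to make the bound proportional to $D$.

## V. CL-based Reduced Order Observer

The reduced order observer estimates $\chi$ alone, with a gain $\bar K>0$. It is analyzed in [5] in the differentiated form

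$$
\dot{\hat\chi}=f_u(s,\hat\chi,u)+\bar K\sum_{j=1}^M\Omega_j\big(\dot s_j-f_m(s_j,\omega_j)-\Omega_j^T\hat\chi\big)-p,
$$

where the projection term has again been made visible. Its error equation is

$$
\dot z=-(\bar KS-\ell)z-\bar K\sum_{j=1}^M\|\Omega_j\|^2(\chi_j-\chi)+p. \tag{8}
$$

This is the second equation of (4) with $\xi$ deleted, $k=\bar K$ and $d_j=0$.

## VI. Stability Analysis for Reduced Order Observer

As in [5], the next two theorems concern the error equation (8).

**Theorem 3.** *Let Assumptions 1–2 and the PE condition (6) hold. The stack may be incomplete or empty. Suppose that $\bar K>L_gT_0/\rho$. Then, for any $q\in(L_gT_0/\rho,\bar K]$, the system (8) is UUB with*

$$
\iota_b=\frac{\exp(q\rho)}{q\rho/T_0-L_g}\,\bar K\bar\sigma(M-1)\bar\chi .
$$

*Proof:* See Appendix C.

**Theorem 4.** *Let Assumptions 1–2 hold, let the stack be complete, and let $\bar K>L_g/\sigma_1$. Then, with or without PE, the system (8) is UUB with*

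$$
\iota_b=\frac{\bar K\bar\sigma(M-1)\bar\chi}{\bar K\sigma_1-L_g}.
$$

*Proof:* See Appendix C.

*Remark 5:* The bound in Theorem 4 is exactly that of [5, Thm. 4]. The bound in Theorem 3 has the form given in [5, Thm. 3], with an explicit constant.

*Remark 6:* Theorem 3 covers every gain for which exponential stability with an empty stack can be deduced from $|\ell|\le L_g$ alone. Such a deduction must apply to $\dot z=(L_g-\bar K\|\Omega\|^2)z$. If this equation is uniformly exponentially stable, then for some $T_0$ and all $t$,

$$
\int_t^{t+T_0}\big(\bar K\|\Omega\|^2-L_g\big)d\tau\ge1 .
$$

Thus (6) holds with $\rho=(1+L_gT_0)/\bar K$, and this pair $(T_0,\rho)$ satisfies the gain condition of Theorem 3.

## VII. History Stack Update

Algorithm 1 of [5] accepts a new set of recorded samples only if $\sum_{j=1}^{M-1}\|\Omega_j\|^2\ge\epsilon$, for a fixed $\epsilon>0$. From the first acceptance time $t_1$ onward, the stack is therefore complete with $\sigma_1=\epsilon$.

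No switching argument is needed, because the energy $V$ in the Appendix does not depend on the stack and is continuous at every update. Suppose that the gain conditions for both phases hold, and that (6) holds for the windows contained in $[t_0,t_1]$. Then the estimate (11) applies on $[t_0,t_1]$ with the PE constants. It applies again from the value $V(t_1)$ with the complete-stack constants. The final bound is that of Theorem 2 or Theorem 4, however often the samples are replaced.

## VIII. Examples

### A. Example 1

This example shows that a gain condition is needed under PE, and that the threshold $k>L_gT_0/\rho$ cannot be lowered in general. Fix any $h,\Gamma>0$ and let $H=hI$. For $N>0$, put

$$
s=\begin{bmatrix}\cos Nt\\ \sin Nt\end{bmatrix},\qquad \chi=1,\qquad
v=\begin{bmatrix}-x\\-y\\1\end{bmatrix},\qquad
\omega=\begin{bmatrix}-y\\x\\-N\end{bmatrix}.
$$

With $s^\perp=[-y\;\;x]^T$, substitution gives

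$$
\Omega=2s^T,\qquad f_m=-2s+Ns^\perp,\qquad f_u(s,1,u)=0,\qquad \ell=\hat\chi .
$$

Hence this smooth bounded motion solves (1), and it satisfies (6) with $\rho/T_0=\bar\sigma=4$. The depth is constant, so exact derivative data give $w=0$ and $D=0$.

Let the stack have $n\ge1$ nonempty entries, counting the current one, so that $S=4n$. Take any $L_g>\max\{1,4nk\}$ and let $\mathcal I=[\frac12\min\{1,4nk\},\,L_g]$. Then $L_g$ is the maximum of $|\ell|$ over $\hat\chi\in\mathcal I$. Define

$$
\hat\chi=4nk+\frac{4\Gamma h}{h^2+N^2},\qquad z=1-\hat\chi,\qquad
\xi=\frac{2z}{h^2+N^2}\,(hs-Ns^\perp). \tag{9}
$$

For large $N$, the constant $\hat\chi$ lies in the interior of $\mathcal I$ and differs from $1$. Since $\dot s=Ns^\perp$ and $\dot s^\perp=-Ns$,

$$
\dot\xi+h\xi=2zs=\Omega^Tz,
$$

$$
-\Gamma\Omega\xi-(kS-\ell)z=\Big(\hat\chi-4nk-\frac{4\Gamma h}{h^2+N^2}\Big)z=0 .
$$

Thus (9) solves (4), with $p=0$ and a constant nonzero depth error. In the same way, $\hat\chi=4n\bar K$ gives a constant nonzero solution of (8) whenever $4n\bar K\ne1$.

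The bounds of [5, Thms. 1 and 3] vanish for these data, so they fail. If the strict inequality $\|d_j\|<\bar d$ of [5] is imposed, an arbitrarily small $\bar d$ gives the same contradiction. For $n=1$, the requirement $4k<L_g$ is precisely $k<L_gT_0/\rho$, while the part of (7) that involves $h$ is satisfied.

### B. Example 2

This example concerns the part of (7) that involves $h$. It is an example for the linear system (4) with $\ell=L_g$ and $w=p=0$, and it is not claimed to come from a camera motion. Let $H=hI$ and $T_1=\rho/\bar\sigma$. Suppose that the condition on $h$ is strictly violated, that is, $hT_1<L_g(T_0-T_1)$. Keep $k$ fixed and let $\Gamma$ be large.

While $\Omega=[\sqrt{\bar\sigma}\;\;0]$, the pair $(\sqrt\Gamma\xi_1,z)$ is driven by a rotation of speed $\sqrt{\Gamma\bar\sigma}$ and a diagonal term independent of $\Gamma$. A quarter turn therefore takes time $O(\Gamma^{-1/2})$ and changes the length of the pair by a factor $1+O(\Gamma^{-1/2})$. Starting from $\xi=0$ and $z=1$, apply the following steps.

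1. Make a quarter turn, reaching $z=0$.
2. Set $\Omega=[0\;\;\sqrt{\bar\sigma}]$ for time $T_1$. Then $\xi_2=z=0$ throughout, and $\xi_1$ decays at rate $h$.
3. Make another quarter turn, reaching $\xi=0$.
4. Set $\Omega=0$ until time $T_0$, so that $|z|$ grows at rate $L_g$.

At time $T_0$, $\xi=0$ and

$$
|z|=\exp\big(L_g(T_0-T_1)-hT_1+O(\Gamma^{-1/2})\big)>1 .
$$

The periodic extension of $\Omega$ satisfies (6) and produces an unbounded solution. Hence the threshold on $h$ cannot be lowered, uniformly in $\Gamma$, by an argument that uses only (6) and the bounds on $\ell$ and $\Omega$.

## IX. Conclusion

The stability analysis of both CL depth observers of [5] has been reduced to one energy inequality and one integration. The complete-stack theorems hold under their original hypotheses. The error bounds under PE are false for unrestricted gains, and they hold under (7) for the full order observer and under $\bar K>L_gT_0/\rho$ for the reduced order observer. These conditions are sharp only in the worst-case senses of Remark 6 and Section VIII. A particular camera motion may allow smaller gains.

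## Appendix

Let $V=\Gamma\|\xi\|^2+z^2$, so that $m^2\|e\|^2\le V\le\max\{1,\Gamma\}\|e\|^2$.

**Lemma 1.** *Let Assumptions 1–2 hold. Let $a,\mu>0$ and $b\ge0$, and suppose that $r=\min\{2h,\ 2kS-2L_g-a\}$ satisfies*

$$
\int_\tau^t r\ \ge\ \mu(t-\tau)-2b\qquad\text{for } t_0\le\tau\le t. \tag{10}
$$

*Then every solution of (4) satisfies*

$$
V(t)\le\exp(2b)\Big(V(t_0)\exp(-\mu(t-t_0))+\frac{k^2D^2}{a\mu}\Big). \tag{11}
$$

*In particular, $e$ is UUB with $\iota_b=\exp(b)\,kD/(m\sqrt{a\mu})$.*

*Proof:* The terms $\pm2\Gamma z\Omega\xi$ cancel in $\dot V$. Since $zp\le0$, $\ell\le L_g$ and $2k|wz|\le az^2+k^2D^2/a$,

$$
\dot V\le-2h\Gamma\|\xi\|^2-(2kS-2L_g-a)z^2+\frac{k^2D^2}{a}\le-rV+\frac{k^2D^2}{a}.
$$

Multiplying by $\exp(\int_{t_0}^t r)$ and integrating gives

$$
V(t)\le V(t_0)\exp\Big(-\int_{t_0}^t r\Big)+\frac{k^2D^2}{a}\int_{t_0}^t\exp\Big(-\int_\tau^t r\Big)d\tau .
$$

Inserting (10) yields (11). ∎

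### A. Proof of Theorem 1

Take $a=q\rho/T_0-L_g>0$. By (5) and the choice of $q$, the quantity $q\|\Omega\|^2$ is at most $kS$ and at most $h+L_g$. Therefore $r\ge2q\|\Omega\|^2-2L_g-a$. The interval $[\tau,t]$ contains at least $(t-\tau)/T_0-1$ nonoverlapping windows of length $T_0$, so (6) gives

$$
\int_\tau^t r\ \ge\ 2q\rho\Big(\frac{t-\tau}{T_0}-1\Big)-(2L_g+a)(t-\tau)=a(t-\tau)-2q\rho .
$$

Lemma 1 applies with $\mu=a$ and $b=q\rho$. ∎

### B. Proof of Theorem 2

Take $a=k\sigma_1-L_g>0$. Since $S\ge\sigma_1$, it follows that $r\ge\min\{2h,a\}$. Lemma 1 applies with $\mu=\min\{2h,a\}$ and $b=0$. ∎

### C. Proof of Theorems 3 and 4

Delete $\xi$, and set $k=\bar K$ and $\bar d=0$. Then $V=z^2$, $r=2kS-2L_g-a$ and $D=(M-1)\bar\sigma\bar\chi$. Lemma 1 and Appendices A and B hold unchanged with $h=\infty$ and $m=1$, and they give Theorems 3 and 4, respectively. ∎
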